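# Optimal Refinements of the Chernoff Bound When the Generating Function Has a Zero-Free Sector

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia's two refinements of the Chernoff bound for a sum of $n$ independent Bernoulli variables have the form $\theta^n$, where $\theta$ depends on the threshold and on two moments. We ask how far $\theta$ can be lowered and how far independence can be weakened. We assume only that the variable takes values in $\{0,\dots,n\}$ and that its generating function has no zero in the sector $|\arg z|<\alpha$. Independent sums are the case $\alpha=\pi$.

For $\alpha=\pi$ and for every $\alpha\le\pi/2$, with moments in the interior of their range, we find the least valid $\theta$ in closed form and construct matching examples. For the remaining angles, with moments in the interior of the range for independent sums, the least $\theta$ is strictly below this closed form and solves a finite-dimensional minimax problem. Xia's first refinement stays valid exactly when $\alpha\ge3\pi/4$, and his second fails for every $\alpha<\pi$.

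We also show that the variance is at least $nR^{-\pi/\alpha}/4$ if there are $n$ zeros, all of modulus between $1/R$ and $R$. This halves the exponent of Michelen and Sahasrabudhe and matches the exponent in their examples, for which $\pi/\alpha$ is an integer.

*Key words:* Chernoff bound, Bernoulli random variable, zero-free sector, large deviations

---

## 1 Existing Bounds and the Sector Condition

Let $X$ take values in $\{0,\dots,n\}$, and let $f(z)=\mathbf Ez^X$. Since $f(1)=1$, there are complex numbers $p_1,\dots,p_n$ with
$$f(z)=\prod_{i=1}^n\bigl(1+p_i(z-1)\bigr).$$
Put $p=n^{-1}\sum p_i$, $\nu=n^{-1}\sum p_i^2$ and $v=p-\nu$. These numbers are real, because $\mathbf EX=np$ and $\operatorname{Var}X=nv$. For $\delta>0$, put $x=(1+\delta)p$ and $m=nx$. In all tail bounds we assume $v>0$ and $0<p<x<1$.

If the $p_i$ lie in $(0,1)$, then $X$ is distributed as a sum of independent Bernoulli variables. For this case, Xia (2008) proved $P\{X>m\}\le\theta^n$ with either of
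$$\theta_{EXP}=\frac{e^{\delta p}}{(1+\delta p/v)^{v+\delta p}},\qquad 
\theta_{AG}=\min_{y>0}\Bigl(1+py-\frac{(\nu-p^2)y^2}{2(1+y)}\Bigr)(1+y)^{-x}. \tag{1}$$

Both formulas involve the $p_i$ only through $p$ and $\nu$, so one can ask what survives when the $p_i$ leave the real line. For $0<\alpha\le\pi$, let $\mathcal S_\alpha(n)$ consist of those $X$ for which $f$ has no zero in $\{z\ne0:|\arg z|<\alpha\}$. We always write
$$b=\pi/\alpha.$$
The class $\mathcal S_\pi(n)$ consists of the independent Bernoulli sums with parameters in $[0,1]$. Smaller angles allow dependence. For example, a sum of strong Rayleigh indicators with weights in $\{1,\dots,k\}$ satisfies the condition with $\alpha=\pi/k$ (see Michelen and Sahasrabudhe, 2022).

For given $\alpha,p,\nu,\delta$, the best bound of Xia's form has base
$$\theta_{OPT}=\sup P\{X>m\}^{1/n}, \tag{2}$$
where the supremum is over all $n$ and all $X\in\mathcal S_\alpha(n)$ having exactly these values of $p$ and $\nu$. Section 2 bounds $\theta_{OPT}$ by the exponent of a shifted binomial variable with step $b$. When $b$ is not an integer, that variable is not integer-valued. Section 3 shows that its exponent is nevertheless attained in the limit for every real $b\ge2$. Section 4 treats $1<b<2$, where it is not attained, and decides when the bounds in (1) hold. Section 5 gives the variance bound.

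The first bound in (1) is Bennett's (1962) inequality for Bernoulli summands; see also Janson (2016). For $\alpha=\pi$, our formula follows from a classical two-point moment argument (Karlin and Studden, 1966), used for the logarithm by Bai and Golub (1997). The new content concerns $\alpha<\pi$. In that setting, Michelen and Sahasrabudhe (2019) proved a central limit theorem, which Eremenko and Fryntov (2021) generalized. Heerten, Sambale and Thäle (2024) derived concentration inequalities from cumulant estimates, but these do not identify $\theta_{OPT}$. Michelen and Sahasrabudhe (2022) proved the variance bound with exponent $2\pi/\alpha$ and posed the problem of closing the gap to their examples.

## 2 Upper Bound Using a Mixture of Bernoulli Exponents

For $X\in\mathcal S_\alpha(n)$, $q\in[0,1]$ and real $t$, define
$$\Lambda_X(t)=\frac1n\log f(e^t),\qquad L_q(t)=\frac1b\log\bigl(1+q(e^{bt}-1)\bigr).$$

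The next proof starts from the decrease of $|f(re^{i\varphi})|$ for $0<\varphi<\alpha$. Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) obtain this on half of the range by reflection. We believe that the full range goes back to Barnard et al. (1991), and we include a short proof. The substitution $z=\zeta^{1/b}$ is also used by Bergweiler and Eremenko (2015).

**Lemma 2.1** *For every $X\in\mathcal S_\alpha(n)$ there is a probability measure $\rho$ on $[0,1]$ such that*
$$\Lambda_X(t)=\int L_q(t)\,d\rho(q)\qquad(t\in\mathbb R). \tag{3}$$

**Proof:** Fix $0<\gamma<\alpha$. The function $F(w)=f(e^{w-2i\gamma})/f(e^w)$ is analytic on the strip $0\le\operatorname{Im}w\le\gamma$. It is bounded there, since it is a rational function of $e^w$ with finite limits at $0$ and $\infty$.

On the lower edge, $|F|\le1$ because $f$ has nonnegative coefficients. On the upper edge, $|F|=1$ because the numerator and denominator are conjugate. The three-lines theorem gives $|F|\le1$ on the strip, that is,
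$$|f(e^{t+i(2\gamma-\varphi)})|\le|f(e^{t+i\varphi})|\qquad(0\le\varphi\le\gamma).$$
Letting $\varphi\uparrow\gamma$ shows that $\partial_\varphi\log|f(e^{t+i\varphi})|\le0$ at $\varphi=\gamma$. This derivative equals $-\operatorname{Im}(zf'(z)/f(z))$ at $z=e^{t+i\gamma}$. Thus $M(z)=zf'(z)/(nf(z))$ has nonnegative imaginary part for $0<\arg z<\alpha$.

The function $H(\zeta)=M(\zeta^{1/b})$ is therefore analytic off $(-\infty,0]$, with nonnegative imaginary part in the upper half-plane. On $(0,\infty)$ it takes values in $[0,1]$, and it has a limit at $0$. The representation theorem for complete Bernstein functions (Schilling, Song and Vondraček, 2012, Theorem 6.2) gives
$$H(\zeta)=c_0+c_1\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+s}\,d\omega(s),$$
with $c_0,c_1\ge0$ and a positive measure $\omega$. Letting $\zeta\to+\infty$, we get $c_1=0$ and $c_0+\omega((0,\infty))\le1$.

Transport $\omega$ by $q=1/(1+s)$, put mass $c_0$ at $q=1$, and put the remaining mass at $q=0$. The resulting probability measure $\rho$ satisfies
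$$\Lambda_X'(t)=H(e^{bt})=\int q_t\,d\rho(q),\qquad q_t=\frac{qe^{bt}}{1-q+qe^{bt}}.$$
Integrating from $0$ to $t$ gives (3). ∎

Every function $\Lambda$ of the form (3) satisfies
$$\Lambda'=\int q_t\,d\rho,\quad \Lambda''=b\int q_t(1-q_t)\,d\rho,\quad \Lambda'''=b^2\int q_t(1-q_t)(1-2q_t)\,d\rho. \tag{4}$$
In particular, $p=\int q\,d\rho$ and $v=b\int q(1-q)\,d\rho\le bp(1-p)$. Define
$$a=\frac{v}{b(1-p)},\qquad\lambda=\frac{1-p}{1-a},\qquad a'=a+\frac{\delta p}{\lambda}.$$
Then $0<a\le p$ and $0<\lambda\le1$. Also $a<a'<1$, since $1-a'=(1-x)/\lambda$.

**Theorem 2.2** *For $0<\alpha\le\pi$ and $X\in\mathcal S_\alpha(n)$,*
$$P\{X\ge m\}\le(\theta_{SECTOR})^n,$$
*where*
$$\theta_{SECTOR}=\left[\Bigl(\frac a{a'}\Bigr)^{a'}\Bigl(\frac{1-a}{1-a'}\Bigr)^{1-a'}\right]^{\lambda/b}. \tag{5}$$

**Proof:** Let $\rho_0$ have mass $\lambda$ at $a$ and mass $1-\lambda$ at $1$. Then $\int(1-q)\,d\rho_0=1-p$ and $\int q(1-q)\,d\rho_0=v/b$. Hence $\rho_0$ and $\rho$ integrate every quadratic polynomial equally.

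Fix $t>0$. The function $\psi(q)=L_q(t)$ has positive third derivative on $[0,1]$. Let $Q$ be the polynomial of degree at most two with $Q(a)=\psi(a)$, $Q'(a)=\psi'(a)$ and $Q(1)=\psi(1)$. For each $q\in[0,1]$, the Hermite remainder formula gives
$$\psi(q)-Q(q)=\tfrac16\psi'''(\xi)(q-a)^2(q-1)\le0$$
for some $\xi\in[0,1]$, with equality only at $q=a$ and $q=1$. Consequently,
$$\int L_q(t)\,d\rho\le\Lambda_0(t):=\lambda L_a(t)+(1-\lambda)t, \tag{6}$$
and equality holds only if $\rho=\rho_0$.

Markov's inequality now gives $P\{X\ge m\}\le\exp(n(\Lambda_0(t)-tx))$. The exponent is minimized at
$$t^*=\frac1b\log\frac{a'(1-a)}{a(1-a')}>0,$$
where it equals $n\log\theta_{SECTOR}$. ∎

## 3 Lower Bound Using Polynomials with Positive Coefficients

We combine two known theorems. The first produces polynomials with a prescribed limiting distribution of zeros. The second lets us delete the few zeros that fall in the forbidden sector. The *zero distribution* of a polynomial is the uniform probability measure on its zeros, counted with multiplicity.

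**Theorem 3.1** *(Bergweiler and Eremenko, 2015) Let $\tau$ be a probability measure on $\mathbb C$ that is invariant under conjugation. Suppose that its potential*
$$u(z)=\int_{|\zeta|\le1}\log|z-\zeta|\,d\tau+\int_{|\zeta|>1}\log|1-z/\zeta|\,d\tau$$
*satisfies $u(z)\le u(|z|)$ for all $z$. Then $\tau$ is a weak limit of zero distributions of polynomials with positive coefficients.*

**Theorem 3.2** *(Barnard et al., 1991) If the polynomial $\prod_j(1-z/\zeta_j)$ has nonnegative coefficients, then so does $\prod_{j:\,|\arg\zeta_j|>\alpha}(1-z/\zeta_j)$, for every $\alpha\ge0$. Here $|\arg\zeta_j|\le\pi$.*

Let $\mathcal L_\alpha$ be the closure, under locally uniform convergence, of the functions $\Lambda_X$ with $X\in\mathcal S_\alpha(n)$ and $n\ge1$. Constant variables are allowed here. The set $\mathcal L_\alpha$ is convex, because independent sums of copies realize rational convex combinations.

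Probability measures on $[0,1]$ form a weakly compact set, and every $t$-derivative of $L_q(t)$ is continuous in $(q,t)$. It follows from Lemma 2.1 that $\mathcal L_\alpha$ is compact and that all its members have the form (3). It also follows that convergence in $\mathcal L_\alpha$ implies convergence of every derivative.

**Lemma 3.3** *If $\alpha=\pi$ or $\alpha\le\pi/2$, then $\mathcal L_\alpha$ consists of all functions of the form (3).*

**Proof:** By convexity and closedness, it suffices to show that each $L_q$ is in $\mathcal L_\alpha$. Constant variables give $q=0$ and $q=1$. If $b$ is an integer, take $n=b$ and $f(z)=1-q+qz^b$. We may therefore assume $b>2$ and $0<q<1$.

Fix $2<d<b$, and let $\gamma=\pi/d$, so that $\alpha<\gamma<\pi/2$. Set $u(0)=0$ and, using the principal power,
$$u(z)=\begin{cases}d^{-1}\log|1+z^d|,&|\arg z|\le2\gamma,\\ d^{-1}\log(1+|z|^d),&2\gamma\le|\arg z|\le\pi.\end{cases}$$
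Eremenko and Fryntov (2016) used this kind of potential to show that Obrechkoff's inequality is sharp.

Each formula is subharmonic in its own open sector. On the rays $\arg z=\pm2\gamma$, the values agree and both angular derivatives vanish. Thus $u$ is $C^1$ across these rays, and its distributional Laplacian has no mass on them. The origin is removable because $u$ is continuous there. Hence $u$ is subharmonic on $\mathbb C$.

Since $u(z)=\log|z|+o(1)$ at infinity, its Riesz measure $\tau$ is a probability measure, and $u$ is the potential of $\tau$ up to a constant. Also $u(\bar z)=u(z)\le u(|z|)$. By Theorem 3.1, there are polynomials $P_k$ with positive coefficients whose zero distributions converge to $\tau$. As $\tau$ has mass one, this convergence holds against all bounded continuous functions.

The function $u$ is harmonic for $|\arg z|<\gamma$ and finite at $0$. So $\tau$ gives no mass to the closed set $\{|\arg z|\le\alpha\}\cup\{0\}$, and the proportion of zeros of $P_k$ in that set tends to zero. Delete those zeros. By Theorem 3.2, we obtain polynomials $Q_k$ with nonnegative coefficients. Their zero distributions still converge to $\tau$. Let $n_k=\deg Q_k$.

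Choose $r>0$ with $r^d=q/(1-q)$. Then $Q_k(rz)/Q_k(r)$ is the generating function of some $X_k\in\mathcal S_\alpha(n_k)$. The function $\zeta\mapsto\log|(re^t-\zeta)/(r-\zeta)|$ is bounded and continuous on the closed set $\{|\arg\zeta|\ge\alpha\}\cup\{0\}$, which carries $\tau$ and the zeros of every $Q_k$. Therefore
$$\Lambda_{X_k}(t)\longrightarrow u(re^t)-u(r)=\frac1d\log\bigl(1+q(e^{dt}-1)\bigr).$$
The convergence is locally uniform, since all these functions are $1$-Lipschitz. Letting $d\uparrow b$ gives $L_q\in\mathcal L_\alpha$. ∎

Definition (2) requires the moments to be matched exactly. Write $J(\Lambda)=(\Lambda'(0),\Lambda''(0))$, so that $J(\Lambda_X)=(p,v)$.

**Lemma 3.4** *Let $0<\alpha\le\pi$, and let $(p,v)$ be an interior point of $J(\mathcal L_\alpha)$. If $\Lambda\in\mathcal L_\alpha$ satisfies $J(\Lambda)=(p,v)$ and $\Lambda'(+\infty)>x$, then*
$$\log\theta_{OPT}\ge\inf_{t\ge0}\,(\Lambda(t)-tx).$$

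**Proof:** For $w=(p_*,v_*)$ near $w_0=(1/2,1/8)$, consider a pair of independent Bernoulli variables with parameters $p_*\pm\sqrt{p_*(1-p_*)-v_*}$. Let $B_w$ be the function $\Lambda_X$ of their sum, with $n=2$. Then $B_w$ is continuous in $w$, and $J(B_w)=w$.

Since $(p,v)$ is interior, there are $s\in(0,1)$ and $\Lambda_1\in\mathcal L_\alpha$ with $sw_0+(1-s)J(\Lambda_1)=(p,v)$. For $0<\varepsilon<1$, put
$$\Lambda^\varepsilon=(1-\varepsilon)\Lambda+\varepsilon(1-s)\Lambda_1+\varepsilon sB_{w_0}=(1-\varepsilon s)\Gamma+\varepsilon sB_{w_0}.$$
Here $\Gamma\in\mathcal L_\alpha$ and $J(\Lambda^\varepsilon)=(p,v)$.

Take $Y_k\in\mathcal S_\alpha(n_k)$ with $\Lambda_{Y_k}\to\Gamma$. By summing copies, we may assume $n_k\to\infty$. Choose positive integers $N_k$ with $2N_k/(n_k+2N_k)\to\varepsilon s$, and define $w_k$ by
$$n_kJ(\Lambda_{Y_k})+2N_kw_k=(n_k+2N_k)(p,v).$$
Then $w_k\to w_0$. For large $k$, add to $Y_k$ the sum of $N_k$ independent Bernoulli pairs associated with $w_k$. The result lies in $\mathcal S_\alpha(n_k+2N_k)$ and has exactly the moments $(p,v)$. Its normalized cumulant generating function tends to $\Lambda^\varepsilon$.

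A diagonal choice as $\varepsilon\downarrow0$ gives $X_j\in\mathcal S_\alpha(n'_j)$ with $n'_j\to\infty$, $J(\Lambda_{X_j})=(p,v)$ and $\Lambda_{X_j}\to\Lambda$. Let $\Lambda^*(y)=\sup_t(ty-\Lambda(t))$. Since $\Lambda$ is finite and differentiable on $\mathbb R$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives
$$\liminf_j\frac1{n'_j}\log P\{X_j>n'_jx\}\ge-\inf_{y>x}\Lambda^*(y)\ge-\Lambda^*(x).$$
The last step uses the continuity of $\Lambda^*$ on $(p,\Lambda'(+\infty))$. Since $x>p$, the supremum defining $\Lambda^*(x)$ may be restricted to $t\ge0$. ∎

**Theorem 3.5** *Suppose that $\alpha=\pi$ or $0<\alpha\le\pi/2$, and that $0<v<bp(1-p)$. Then*
$$\theta_{OPT}=\theta_{SECTOR}.$$

**Proof:** By Lemma 3.3, the function $\Lambda_0$ in (6) belongs to $\mathcal L_\alpha$ for every pair with $0<v<bp(1-p)$. These pairs form an open set, so they are interior to $J(\mathcal L_\alpha)$. Since $\Lambda_0'(+\infty)=1$, Lemma 3.4 gives $\theta_{OPT}\ge\theta_{SECTOR}$. Theorem 2.2 gives the reverse inequality. ∎

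The examples have $n\to\infty$, so no smaller base is valid even with a factor $e^{o(n)}$ in front. As an illustration, take $p=1/2$, $\nu=3/8$ and $\delta=1/2$. Then $\theta_{EXP}\approx0.850$ and $\theta_{AG}\approx0.834$. The optimal base is about $0.812$ for $\alpha=\pi$, and about $0.870$ for $\alpha=2\pi/5$.

## 4 Range of the Two Refinements Using Factors of Low Degree

Let $h(y)=(1+y)\log(1+y)-y$. For $\beta>0$, put
$$\theta_{EXP}(\beta)=\exp\Bigl(-\frac v{\beta^2}\,h\Bigl(\frac{\beta\delta p}v\Bigr)\Bigr).$$
This is Bennett's bound with scale $\beta$, and $\theta_{EXP}(1)$ is Xia's first refinement. Call $\beta$ *admissible* for $\alpha$ if $P\{X>m\}\le\theta_{EXP}(\beta)^n$ for all $n$, all $X\in\mathcal S_\alpha(n)$ and all $\delta$.

**Lemma 4.1** *The number $\beta$ is admissible if and only if $\Lambda'''\le\beta\Lambda''$ on $\mathbb R$ for every $\Lambda\in\mathcal L_\alpha$.*

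**Proof:** The differential inequality gives $\Lambda_X''(t)\le ve^{\beta t}$ for $t\ge0$. Hence
$$\Lambda_X(t)\le pt+v(e^{\beta t}-1-\beta t)/\beta^2.$$
Markov's inequality with $t=\beta^{-1}\log(1+\beta\delta p/v)$ shows that $\beta$ is admissible.

Conversely, suppose $\beta$ is admissible. Apply the bound to sums of independent copies of a nonconstant $X\in\mathcal S_\alpha(n)$. Cramér's theorem gives $\Lambda_X^*(p+y)\ge v\beta^{-2}h(\beta y/v)$ for small $y>0$. The two sides have the expansions
$$\frac{y^2}{2v}-\frac{\Lambda_X'''(0)\,y^3}{6v^3}+O(y^4)\qquad\text{and}\qquad\frac{y^2}{2v}-\frac{\beta y^3}{6v^2}+O(y^4).$$
Thus $\Lambda_X'''(0)\le\beta\Lambda_X''(0)$. Replacing $f(z)$ by $f(e^tz)/f(e^t)$ preserves $\mathcal S_\alpha(n)$, so the inequality holds at every $t$. It is trivial for constant $X$, and it passes to limits. ∎

For $0<c\le1$, define
$$g_c(s)=\sinh s\,\Bigl(\frac2{\cosh s+c}-\frac c{1+c\cosh s}\Bigr).$$

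**Theorem 4.2** *The number $\beta$ is admissible for $\alpha$ if and only if $\beta\ge\beta_\alpha$, where*
$$\beta_\alpha=\begin{cases}\pi/\alpha,&0<\alpha\le\pi/2,\\ \sup_{s\ge0}g_{-\cos\alpha}(s),&\pi/2<\alpha\le\pi.\end{cases}$$
*Moreover, $\beta_\alpha=1$ for $\alpha\ge3\pi/4$, and $\beta_\alpha>1$ otherwise. Thus Xia's first refinement holds on all the classes $\mathcal S_\alpha(n)$ exactly when $\alpha\ge3\pi/4$.*

**Proof:** We use Lemma 4.1. Let $\alpha\le\pi/2$. By (4), $\Lambda'''\le b\Lambda''$ throughout $\mathcal L_\alpha$. By Lemma 3.3, this set contains $L_q$, for which $L_q'''(0)/L_q''(0)=b(1-2q)$. Letting $q\downarrow0$ proves the first case.

Now let $\alpha>\pi/2$ and $c=-\cos\alpha$. Apart from a monomial, $f$ is a product of factors $1+2c'rz+r^2z^2$ and $1+rz$, with $r>0$ and $c\le c'\le1$. A linear factor is the square root of a quadratic one with $c'=1$. Up to an affine function, $\Lambda_X$ is therefore a positive combination of translates of the functions $G_{c'}(s)=\log(1+2c'e^s+e^{2s})$. Direct differentiation gives
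$$G_{c'}''(s)=\frac{1+c'\cosh s}{(\cosh s+c')^2}>0,\qquad\frac{G_{c'}'''(s)}{G_{c'}''(s)}=g_{c'}(-s). \tag{7}$$
The function $g_{c'}$ is odd. For $s\ge0$ it is nonnegative, and it is nonincreasing in $c'$. Hence $\Lambda_X'''\le\beta_\alpha\Lambda_X''$. The generating function $(1+2cz+z^2)/(2+2c)$ shows that no smaller constant works.

Finally, for $s\ge0$ and $y=\cosh s$,
$$g_c(s)=\frac{\sqrt{y^2-1}\,(cy+2-c^2)}{cy^2+(1+c^2)y+c}=1+\frac{1-2c^2}{cy}+O(y^{-2}). \tag{8}$$
If $c<1/\sqrt2$, this exceeds $1$ for large $y$. If $c\ge1/\sqrt2$, then $2-c^2\le1+c^2$, so the numerator is less than the denominator and the supremum is $1$. The condition $c\ge1/\sqrt2$ is equivalent to $\alpha\ge3\pi/4$. ∎

The second refinement tolerates no decrease of the angle.

**Theorem 4.3** *If $\alpha<\pi$ and $\nu=p^2$, then $\theta_{OPT}>\theta_{AG}$.*

**Proof:** Take $n=3$ and
$$f(z)=(1+p(z-1))^3+\varepsilon(z-1)^3.$$
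For small $\varepsilon>0$, the coefficients are positive and all three zeros are close to $-(1-p)/p$. Hence $X\in\mathcal S_\alpha(3)$. Its mean and variance are binomial, so $\nu=p^2$.

For every $t>0$ we have $\Lambda_X(t)>\log(1+p(e^t-1))$. The minimum of $\Lambda_X(t)-tx$ is attained at a finite $t>0$, and therefore exceeds $\log\theta_{AG}$. Cramér's theorem, applied to sums of copies of $X$, completes the proof. ∎

It remains to find $\theta_{OPT}$ for $\pi/2<\alpha<\pi$. Here we obtain a minimax formula but no closed form. With $c=-\cos\alpha$, let
$$\ell_r(t)=\frac12\log\frac{1+2cre^t+r^2e^{2t}}{1+2cr+r^2}\quad(0\le r<\infty),\qquad\ell_\infty(t)=t.$$
Let $E$ be the set of probability measures $\eta$ on $[0,\infty]$ with $\int J(\ell_r)\,d\eta=(p,v)$.

**Theorem 4.4** *If $\pi/2<\alpha<\pi$ and $0<v<p(1-p)$, then*
$$\log\theta_{OPT}=\inf_{t\ge0}\,\max_{\eta\in E}\Bigl(\int\ell_r(t)\,d\eta(r)-tx\Bigr)<\log\theta_{SECTOR}. \tag{9}$$
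*For each $t$, the maximum is attained by a measure with at most three atoms.*

**Proof:** Each $\Lambda_X$ is an average of functions $\log|(1+we^t)/(1+w)|$, where $|\arg w|\le\pi-\alpha$ or $w\in\{0,\infty\}$. For fixed $t$, this expression is harmonic in $w$ inside that sector and continuous on its closure in the Riemann sphere. At $w=re^{\pm i(\pi-\alpha)}$ it equals $\ell_r(t)$. Harmonic measure does not depend on $t$, so it represents $\Lambda_X$ as $\int\ell_r\,d\eta$. Conversely, every such mixture belongs to $\mathcal L_\alpha$.

Denote the minimax value in (9) by $A$. Markov's inequality gives $\log\theta_{OPT}\le A$. The set $E$ is compact and convex. It is defined by three linear constraints, including total mass, so its extreme points have at most three atoms. This proves the last assertion.

Let $\Lambda_1$ be the function $\Lambda_0$ of (6) formed with $b=1$. It belongs to $\mathcal L_\pi\subset\mathcal L_\alpha$, has moments $(p,v)$, and satisfies $\Lambda_1'(+\infty)=1$. Its existence for all $0<v<p(1-p)$ shows that $E$ is nonempty, that $A$ is finite, and that $(p,v)$ is interior to $J(\mathcal L_\alpha)$.

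The expression in (9) is continuous, convex in $t$ and affine in $\eta$. By Sion's (1958) minimax theorem, some $\Lambda=\int\ell_r\,d\eta$ with $\eta\in E$ satisfies $\inf_{t\ge0}(\Lambda(t)-tx)=A$. Finiteness of $A$ forces $\Lambda'(+\infty)\ge x$. Lemma 3.4 therefore applies to $(1-\varepsilon)\Lambda+\varepsilon\Lambda_1$ and yields
$$\log\theta_{OPT}\ge(1-\varepsilon)A+\varepsilon\inf_{t\ge0}(\Lambda_1(t)-tx).$$
Letting $\varepsilon\downarrow0$ proves the equality in (9).

For the strict inequality, note from (4) that $\Lambda'''<b\Lambda''$ wherever $\Lambda''>0$. By (7), $g_c(s)<b$ for every $s$. By (8), $g_c(s)\to1<b$ as $s\to\infty$. Hence $\beta_\alpha<b$.

Suppose that $\theta_{OPT}=\theta_{SECTOR}$. Markov's inequality at $t^*$ and compactness give a member of $\mathcal L_\alpha$ with moments $(p,v)$ for which (6) is an equality at $t^*$. That member must be $\Lambda_0$. But $\Lambda_0'''(t)/\Lambda_0''(t)\to b>\beta_\alpha$ as $t\to-\infty$, contrary to Lemma 4.1 and Theorem 4.2. ∎

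## 5 Variance Bound Using the Same Mixture

Suppose now that $f$ has degree $n$ and that its zeros satisfy $R^{-1}\le|\zeta|\le R$. Michelen and Sahasrabudhe (2022) proved that $\operatorname{Var}X$ is at least an absolute constant times $nR^{-2b}$. Their examples have variance of order $nbR^{-b}$. Lemma 2.1 shows that the examples have the correct exponent.

**Theorem 5.1** *Let $X\in\mathcal S_\alpha(n)$ and $R=e^T>1$. If $f$ has degree $n$ and all its zeros satisfy $R^{-1}\le|\zeta|\le R$, then*
$$\operatorname{Var}X\ge\frac{nb\tanh T}{4\sinh bT}\ge\frac n4\,R^{-\pi/\alpha}. \tag{10}$$

**Proof:** We estimate $\Delta=\Lambda_X'(T)-\Lambda_X'(-T)$ in two ways. For $q=e^s/(1+e^s)$,
$$q_T-q_{-T}=\frac{\sinh bT}{\cosh s+\cosh bT}\le\frac{\sinh bT}{\cosh s+1}=2q(1-q)\sinh bT.$$
The resulting inequality is trivial at $q=0$ and $q=1$. By (4), $\Delta\le2vb^{-1}\sinh bT$.

On the other hand, summing over the zeros gives
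$$\Lambda_X'(\log r)=\frac1n\sum_\zeta\operatorname{Re}\frac r{r-\zeta}=\frac12+\frac1n\sum_\zeta\frac{r^2-|\zeta|^2}{2|r-\zeta|^2}.$$
The numerators in the last sum are nonnegative at $r=R$ and nonpositive at $r=1/R$. Since $|r-\zeta|\le r+|\zeta|$, a zero with $|\zeta|=e^s$ contributes to $n\Delta$ at least
$$\frac12\tanh\frac{T-s}2+\frac12\tanh\frac{T+s}2=\frac{\sinh T}{\cosh s+\cosh T}\ge\frac12\tanh T.$$
Comparing the two estimates proves the first inequality in (10). The second follows from $b\tanh T\ge\tanh bT$ and $\cosh bT\le R^b$. ∎

For an integer $b$ dividing $n$, the example of Michelen and Sahasrabudhe has $f$ proportional to $(z^b+R^b)^{n/b}$. Its variance is $nb/(4\cosh^2(bT/2))$. This exceeds the first bound in (10) by a factor less than $2\coth T$, which is at most $10/3$ when $R\ge2$. For integer $b$ and $R\ge2$, the bound is therefore sharp up to an absolute constant, simultaneously in $n$, $R$ and $\alpha$.

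The corresponding gap for point probabilities also closes. For $X\in\mathcal S_\alpha(n)$, the Kolmogorov distance from the standardized variable to the normal law is at most $C/(\alpha\sqrt{\operatorname{Var}X})$, with $C$ absolute (Michelen and Sahasrabudhe, 2019; Eremenko and Fryntov, 2021, Theorem 2). Each atom is at most twice this distance. Under the hypotheses of Theorem 5.1 with $R\ge2$, we obtain
$$\max_kP\{X=k\}\le C'\alpha^{-1/2}R^{\pi/(2\alpha)}n^{-1/2}$$
with $C'$ absolute. The same example has this order when $nR^{-b}/b$ is large.

## References

Z. Bai and G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Annals of Numerical Mathematics*, 4:29–38, 1997.

R. W. Barnard, W. Dayawansa, K. Pearce and D. Weinberg. Polynomials with nonnegative coefficients. *Proceedings of the American Mathematical Society*, 113:77–85, 1991.

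G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. *Annales Academiae Scientiarum Fennicae Mathematica*, 40:375–383, 2015.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Second edition, Springer, 1998.

A. Eremenko and A. Fryntov. Remarks on the Obrechkoff inequality. *Proceedings of the American Mathematical Society*, 144:703–707, 2016.

A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. arXiv:2106.14078, 2021.

N. Heerten, H. Sambale and C. Thäle. Probabilistic limit theorems induced by the zeros of polynomials. *Mathematische Nachrichten*, 297, 2024.

S. Janson. Large deviation inequalities for sums of indicator variables. arXiv:1609.00533, 2016.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

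M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

M. Michelen and J. Sahasrabudhe. Anti-concentration of random variables from zero-free regions. *Discrete Analysis*, 2022. arXiv:2102.07699.

R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. Second edition, De Gruyter, 2012.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

Y. Xia. Two refinements of the Chernoff bound for the sum of nonidentical Bernoulli random variables. *Statistics & Probability Letters*, 78:1557–1559, 2008.
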